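\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Worst-Case Support Identification Takes $\Theta(n)$ Calls\\
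to a Subspace Newton Oracle, Even with Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid methods for sparse optimization first identify the support of a solution and then converge quadratically by subspace Newton steps. We determine the worst-case length of the first phase for a quadratic loss in $n$ variables whose Hessian is accessible only through an exact real-number oracle. One call solves a regularized Newton system on an arbitrary subspace. It may even solve a nonsmooth convex subproblem on any fixed fraction, less than one, of the variables. We prove that every algorithm, randomized or not, needs $\Omega(n)$ calls to identify the support. This order is optimal, since $n$ calls reveal the Hessian. On our hard distribution each call identifies only a bounded number of coordinates on average, although the Hessian is arbitrarily close to the identity and strict complementarity holds. The complementarity margin is exponentially small, as it must be. The result covers the $\ell_1$ penalty and, for a small regularization parameter, the usual concave penalties with finite slope at zero. The proof constructs an adaptive adversary whose output distribution is almost independent of the algorithm it plays against.
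\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{p}\tag{$\mathscr{P}$}
 \min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n r(|x_i|),\qquad f(x)=\tfrac12\ip{x}{Qx}-\ip{b}{x},
\end{equation}
where $Q$ is symmetric positive definite, $\lambda>0$, and the penalty is of the following kind.

\begin{assumption}\label{a:r}
The function $r:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and differentiable, with $r(0)=0$ and $r_0:=r'(0^+)\in(0,\infty)$. Its derivative is Lipschitz with constant $L_r$.
\end{assumption}

This includes $r(t)=t$, the SCAD and MCP penalties, the penalties LOG, FRA, TAN and EXP of \cite[Table~1]{WYZ}, and the perturbed power $(t+\epsilon)^p-\epsilon^p$ with $\epsilon>0$ and $0<p<1$. It excludes $t^p$ itself.

Wang, Yang and Zhu \cite{WYZ} solve such problems with an algorithm, IReNA, that alternates between a weighted $\ell_1$ step on a working set and a regularized Newton step on a subspace. Under strict complementarity they show that the support eventually stops changing. Their fast local rate applies from that moment on, and they do not bound the time at which it arrives. One might hope that the Newton steps shorten this phase too. For $r(t)=t$, a single Newton step on the correct signed support gives the exact solution, and each incorrect guess returns a whole vector of information about how to correct it. This leads to the question of the present paper: with the best possible choice of working sets, weights and subspaces, how many subproblems must be solved before the support is known?

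We show that in the worst case the answer is proportional to $n$.

\subsection{Related Work}
{\bf Hybrid methods and identification.}
Methods with the architecture of \cite{WYZ} include \cite{CCR,BIM,WPY,ZXWP} and the recent \cite{XT,ZD}. Finite identification under nondegeneracy is classical \cite{HL,LFP}. For strongly convex problems, Nutini, Schmidt and Hare \cite{NSH} bound the identification time of the proximal gradient method by the condition number times the logarithm of the inverse margin. Interior-point methods use $O(\sqrt n)$ Newton steps per bit of accuracy \cite{MA}. Neither bound depends on $n$ alone.

{\bf Lower bounds for particular methods.}
The Lasso homotopy can have exponentially many segments \cite{MY}, and log-barrier methods for linear programming can take exponentially many iterations \cite{ABGJ}. Those constructions, like ours, use widely separated scales. They concern algorithms that follow a prescribed path.

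{\bf Oracle lower bounds.}
Resisting oracles for deterministic algorithms go back to Nemirovski and Yudin \cite{NY}. For randomized algorithms that use matrix--vector products, the closest result is that of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}: linear regression requires $\Omega(n)$ products. See also \cite{SER,DEM,Sh}. We borrow from this work the idea that a random matrix remains random on the orthogonal complement of the queries. Its hard linear systems, however, are solved by one Newton step. Lower bounds for second-order oracles \cite{AH,ASS} use nonquadratic smooth functions, since one Hessian evaluation reveals a quadratic. We know of no published lower bound for \eqref{p} that applies to arbitrary adaptively chosen Newton systems.

\subsection{Contributions}
We work in a model in which $b$, $\lambda$ and $r$ are known, arithmetic is exact and free, and $Q$ is accessed only through subproblem solutions and their products with $Q$.
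\begin{enumerate}
\item[(i)] {\bf An optimal bound for identification}: Randomized algorithms need $\Omega(n)$ calls, and $n$ calls suffice. The hard instances satisfy $\|Q-I\|\le\gamma$ for any prescribed small $\gamma$. They are strongly convex and strictly complementary, with relative margin $(\gamma/n)^{O(n)}$. For a nonlinear penalty, $\lambda$ is taken correspondingly small.
\item[(ii)] {\bf A bounded yield per call}: On one fixed distribution, any algorithm that makes $T$ calls misclassifies $n/2-O(T+1)$ coordinates in expectation. Guessing at random misclassifies $n/2$.
\item[(iii)] {\bf Exact working-set solves do not help}: The same bounds hold if every call may also treat $99\%$ of the variables with their exact nonsmooth penalty.
\item[(iv)] {\bf No early quadratic convergence}: For $T$ up to a constant multiple of $n$, the relative error after $T$ calls is at least $(\gamma/n)^{O(T+1)}$ with probability at least $3/4$. When $\gamma\le1/n$, the proximal gradient method matches this up to the constant in the exponent.
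\end{enumerate}
Table~\ref{t:cmp} places the main bound among earlier ones.

\begin{table}[htbp]
\centering\small
\caption{Bounds on the number of steps. Here $\kappa$ is the condition number, and $\ell$ is the number of bits of accuracy needed to resolve the complementarity margin.}\label{t:cmp}
\begin{tabular}{llll}
\toprule
Task & Algorithms & One step & Bound\\
\midrule
Identification & IReNA \cite{WYZ} & thresholding and Newton step & finite\\
Identification & proximal gradient \cite{NSH} & product with $Q$ & $O(\kappa\ell)$\\
Identification & interior point \cite{MA} & Newton step & $O(\sqrt n\,\ell)$\\
Linear system & all randomized \cite{BHSW} & product with $Q$ & $\Theta(n)$\\
Identification & all randomized (this paper) & Newton step or working-set solve & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. The support of $x$ is $\Ical(x)$, and $\triangle$ denotes symmetric difference. For a subspace $X$, $\Sym(X^\perp)$ is the space of symmetric $n\times n$ matrices that vanish on $X$. We put
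\[
 \Qcal=\{Q\text{ symmetric}:\|Q-I\|<1/16\}.
\]
For a fixed $r$ and $\gamma\in(0,1/20]$, let $\Ccal(n,\gamma)$ be the class of instances of \eqref{p} with $\|Q-I\|\le\gamma$ and $\lambda L_r\le1/4$. The function $t\mapsto r(|t|)-r_0|t|$ has an $L_r$-Lipschitz derivative. Hence on this class $F$ is $\frac12$-strongly convex, and its minimizer $x^*$ is its only stationary point. Strict complementarity means that $|\nabla_if(x^*)|<\lambda r_0$ whenever $x_i^*=0$.

\section{Subspace Oracles and Hard Instances}

\subsection{The Oracle Model}

\begin{definition}[Subspace oracle of order $k$]\label{d:oracle}
A \emph{query} is a function
\[
 \varphi(x)=\begin{cases}\tfrac12\ip{x}{Bx}-\ip{v}{x}+\psi(Lx),&x\in S,\\ +\infty,&x\notin S,\end{cases}
\]
such that $\varphi+\frac14\|\cdot\|^2$ is proper, closed and convex. Here $S$ is a linear subspace, $B$ is symmetric, $v\in\R^n$, $L\in\R^{k\times n}$, and $\psi:\R^k\to(-\infty,+\infty]$. The oracle returns the \emph{answer}
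\[
 x=\argmin_y\ \tfrac12\ip{y}{Qy}+\varphi(y)
\]
together with $Qx$. For $k=0$ the term $\psi$ is absent, and we speak of the \emph{subspace Newton oracle}.
\end{definition}

An algorithm knows $b$, $\lambda$ and $r$. It chooses each query, and finally its output, as a measurable function of these data, the previous responses and its own random seed. There is no restriction on its other computations.

Order zero already covers the usual operations. Taking $S=\spn\{v\}$ and $B=0$ yields $Qv$, and hence a function value or a gradient. Taking $S=\R^{\Wcal}$ and $B=\diag(\lambda r''(|x_i|+\epsilon_i))+\zeta I$ with $\zeta\ge0$ yields the exact subspace Newton step of \cite{WYZ}. Nonnegative diagonal matrices $B$ give the linear systems of reweighted least squares, splitting and interior-point methods. Each right-hand side counts as one call.

With order $k$, one call also minimizes $F$, or a weighted $\ell_1$ model of it, over any $k$ coordinates. It may do so subject to orthant or trust-region constraints on them, and jointly with a Newton model for the other coordinates.

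\begin{lemma}\label{l:answer}
Let $x$ and $x'$ be the answers to the same query for $Q,Q'\in\Qcal$.
\begin{itemize}
\item[(i)] $\|x'-x\|\le4\|(Q'-Q)x\|$. In particular, $x'=x$ if $Q'x=Qx$.
\item[(ii)] $x\in S$, and $(Q+B)x-v$ is orthogonal to $S\cap\ker L$.
\end{itemize}
\end{lemma}
\begin{proof}
The objective is $\frac14$-strongly convex, so adding a linear term $-\ip{z}{y}$ moves its minimizer by at most $4\|z\|$. The optimality condition at $x$ involves $Q$ only through $Qx$. Thus $x$ also minimizes $\frac12\ip{y}{Q'y}+\varphi(y)-\ip{(Q'-Q)x}{y}$, which gives (i). Along any direction in $S\cap\ker L$ the term $\psi(Lx)$ is constant, which gives (ii).
\end{proof}

\subsection{Main Result}

\begin{theorem}[Lower bound]\label{t:main}
There is an absolute constant $C$ with the following property. Let $r$ satisfy Assumption~\ref{a:r}, let $\vartheta\in(0,1]$ and $\gamma\in(0,1/20]$, and let $n\ge n_0(\vartheta)$. Then there is a distribution on strictly complementary instances in $\Ccal(n,\gamma)$ for which the following holds. Suppose that a randomized algorithm makes at most $T$ calls to the oracle of order $k$, where
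\[
 k\le(1-\vartheta)n,\qquad T+1\le\vartheta^2n/2500,
\]
and outputs a set $\hat\Ical$ and a vector $\hat x$. Then
\begin{itemize}
\item[(i)] $|\hat\Ical\,\triangle\,\Ical(x^*)|\ge n/3$ with probability at least $1-1/n$;
\item[(ii)] $\E\,|\hat\Ical\,\triangle\,\Ical(x^*)|\ge n/2-C(T+1)/\vartheta$;
\item[(iii)] $\|\hat x-x^*\|\ge(\gamma/n)^{C(T+1)/\vartheta}\,\|x^*\|>0$ with probability at least $3/4$.
\end{itemize}
\end{theorem}

The subspace Newton oracle is the case $\vartheta=1$.

\begin{corollary}[Optimal order]\label{c:tight}
Let $r,\vartheta,\gamma,n,k$ be as in Theorem~\ref{t:main}. Consider algorithms that succeed with probability at least $1/2$ on every strictly complementary instance in $\Ccal(n,\gamma)$. The least number of calls with which $\Ical(x^*)$ can be found lies between $\vartheta^2n/2500-1$ and $n$. For $\varepsilon\in(0,1)$, the least number $T_\varepsilon$ that achieves $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ satisfies
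\[
 c_\vartheta\min\Big\{n,\frac{\log(1/\varepsilon)}{\log(n/\gamma)}\Big\}-1\ \le\ T_\varepsilon\ \le\ \min\Big\{n,\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/(2\gamma))}\Big\rceil\Big\},
\]
where $c_\vartheta>0$ depends only on $\vartheta$.
\end{corollary}
\begin{proof}
The lower bounds follow from parts (i) and (iii). The $n$ products $Qe_i$ determine the instance. The proximal map of the penalty term is $\frac43$-Lipschitz, because $\lambda L_r\le\frac14$. So the proximal gradient iteration with unit step contracts distances by the factor $\frac43\gamma\le2\gamma$. Starting it at zero gives the other upper bound.
\end{proof}

The same contraction shows that an exponentially small margin is unavoidable in Theorem~\ref{t:main}.

\subsection{The Hard Distribution}
Throughout, $n$ is sufficiently large, and
\[
 M=n/\gamma\ge20n,\qquad \delta=M^{-5},\quad\eta=M^{-7},\quad\rho=M^{-9},\quad\varepsilon_1=M^{-33},\quad\sigma=M^{-50}.
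\]
A \emph{label} is a pair $\alpha=(i,\pm)$ with index $i\in\{1,\dots,n\}$. Its \emph{column} is
\[
 a_{(i,+)}(Q)=Qe_i,\qquad a_{(i,-)}(Q)=-e_i.
\]
Given labels $\alpha_1,\dots,\alpha_j$ with distinct indices, let $A_j(Q)$ be the $n\times j$ matrix of their columns. For $Q\in\Qcal$ we have $\|A_j(Q)\|\le\|[Q,-I]\|\le3/2$. For $\theta\in\R^j$ define
\[
 \bar x=\sum_{l:\ \alpha_l=(i,+)}\theta_le_i,\qquad \bar z=\sum_{l:\ \alpha_l=(i,-)}\theta_le_i,\qquad\text{so that}\qquad A_j(Q)\theta=Q\bar x-\bar z.
\]

\begin{definition}\label{d:mu}
For $1\le j\le n$, let $\mu_j$ be the law of the \emph{stage-$j$ point} $(\alpha_1,\dots,\alpha_j,Q,\theta,c)$ generated by the following independent choices.
\begin{itemize}
\item $\alpha_1=(1,+)$, and each later label is uniform among the labels with an unused index.
\item The entries of $Q-I$ on and above the diagonal are independent and uniform on $[-1/M,1/M]$.
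\item The $\theta_l$ are independent and uniform on $[\sigma^l,2\sigma^l]$, for $l=1,\dots,j$.
\item $c-A_j(Q)\theta$ is uniform on the Euclidean ball of radius $\sigma^{n+1}$ about the origin.
\end{itemize}
Fix $\lambda>0$ with $\lambda L_r\le\sigma^{n+1}$. The instance of \eqref{p} attached to the point has matrix $Q$ and $b=\lambda r_0(\mathbf 1+c)$.
\end{definition}

These instances lie in $\Ccal(n,\gamma)$, since $\|Q-I\|\le n/M$. The distribution in Theorem~\ref{t:main} is $\mu_n$. The last item in the definition makes $(Q,\theta,c)$, given the labels, uniform on a set of positive volume.

\begin{lemma}\label{l:planted}
For a stage-$n$ point, $\Ical(x^*)$ is the set of indices with label $+$, and strict complementarity holds. The rescaled minimizer $\tilde x=x^*/(\lambda r_0)$ satisfies $\|\tilde x\|\le1$ and $\|\tilde x-\bar x\|\le4\sigma^{n+1}$.
\end{lemma}
\begin{proof}
The vector $\tilde x$ minimizes
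\[
 \tfrac12\ip{x}{Qx}-\ip{\mathbf 1+c}{x}+\|x\|_1+R(x),\qquad R(x)=\sum_i\Big(\frac{r(\lambda r_0|x_i|)}{\lambda r_0^2}-|x_i|\Big).
\]
Here $\nabla R(0)=0$ and $\nabla R$ is $\lambda L_r$-Lipschitz. The objective has the subgradient $-c$ at zero, so $\|\tilde x\|\le2\|c\|\le1$. By its optimality condition, $\tilde x$ is also the unique minimizer of
\begin{equation}\label{e:lasso}
 \tfrac12\ip{x}{Qx}-\ip{\mathbf 1+\tilde c}{x}+\|x\|_1,\qquad\tilde c=c-\nabla R(\tilde x),
\end{equation}
and $\|\tilde c-A_n(Q)\theta\|\le2\sigma^{n+1}$.

The matrix $A_n(Q)$ is within $\gamma$ of a signed permutation matrix. Hence $\tilde\theta=A_n(Q)^{-1}\tilde c$ satisfies $\|\tilde\theta-\theta\|\le4\sigma^{n+1}$, and all its entries lie in $[\sigma^n/2,1]$. Form $x$ and $z$ from $\tilde\theta$ as $\bar x$ and $\bar z$ are formed from $\theta$. They have complementary supports, and $Qx-\mathbf 1-\tilde c=-\mathbf 1+z$. This is the optimality condition of \eqref{e:lasso}, with complementarity margin at least $\sigma^n/2$. Thus $x=\tilde x$.
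\end{proof}

\begin{remark}
For $r(t)=t$, the proof shows that $\tilde x$ also minimizes $\frac12\ip{x}{Qx}-\ip{c}{x}$ over $x\ge0$. Theorem~\ref{t:main} therefore holds for finding the active set of a bound-constrained convex quadratic program as well.
\end{remark}

Call $Q$ \emph{spread} if, for every unit vector $x$, at least $n/3$ of the $2n$ labels satisfy $|\ip{a_\alpha(Q)}{x}|\ge\delta$. The following lemma is proved in the Appendix.

\begin{lemma}\label{l:spread}
The matrix $Q$ of Definition~\ref{d:mu} is spread with probability at least $1-M^{-3}$.
\end{lemma}

\section{Complexity Analysis}
Since $\mu_n$ does not depend on the algorithm, we may fix the random seed. So consider a deterministic algorithm that makes exactly $T<n$ calls of order $k\le(1-\vartheta)n$ on every input. Let $x^1,\dots,x^T$ be the answers, and put
\[
 X_t=\spn\{x^1,\dots,x^t\},\qquad X_0=\{0\},\qquad X_{T+1}=X_T.
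\]

We build an instance one label at a time. Each new label is drawn at random, and $Q$ and $\theta$ are then adjusted so that $c$ and an initial segment of the responses remain exactly the same. The adjustment depends on the algorithm, but it almost preserves volume. The final instance therefore has almost the law $\mu_n$. We then show that the protected segment covers all $T$ calls after $O((T+1)/\vartheta)$ insertions on average. The signs inserted later are independent of the output.

\subsection{Conditioning on Exact Answers}
Fix $c$. By Lemma~\ref{l:answer}(i), the matrices in $\Qcal$ that produce a given transcript $\omega=(x^s,Qx^s)_{s\le t}$ are exactly those with the prescribed products. They form a relatively open convex subset $\Acal_\omega$ of a translate of $\Sym(X_t^\perp)$.

Because an answer depends on $Q$, the conditional measure on $\Acal_\omega$ is not uniform. As in the Kac--Rice formula \cite{AW}, it acquires a determinant factor. The next lemma shows that this factor varies slowly, whatever the queries are.

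\begin{lemma}\label{l:fiber}
For fixed $c$ and $t$, there are a measure $\pi$ on transcripts and positive functions $J_\omega$ on $\Acal_\omega$ such that
\[
 \int_{\Qcal}G(Q)\,dQ=\int\!\!\int_{\Acal_\omega}G(Q)J_\omega(Q)\,dQ\,d\pi(\omega)
\]
for every measurable $G\ge0$. The inner integral is with respect to Lebesgue measure on the affine hull of $\Acal_\omega$. Moreover, $\log J_\omega$ is $8nt$-Lipschitz in the spectral norm.
\end{lemma}
\begin{proof}
The case $t=0$ is trivial. By induction, it suffices to decompose Lebesgue measure on one set $\Acal=\Acal_\omega$ according to the next response, with a factor whose logarithm is $8n$-Lipschitz.

The next query $\varphi$ is constant on $\Acal$. Let $P$ be the orthogonal projection onto $X_t^\perp$, and identify $X_t^\perp$ with $\R^m$. If the next answer lies in $X_t$ for some $Q\in\Acal$, then the response is constant on $\Acal$ by Lemma~\ref{l:answer}(i), and there is nothing to prove. Assume that this does not happen.

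Choose $Q_0\in\Acal$, measurably in $\omega$. Write $Q=Q_0+E$, where $E\in\Sym(X_t^\perp)$ and $\|E\|\le1/8$. For $z\in X_t^\perp$ define
\[
 x(z)=\argmin_y\ \tfrac12\ip{y}{Q_0y}+\varphi(y)-\ip{z}{y},\qquad\xi(z)=Px(z).
\]
The map $\xi$ is $4$-Lipschitz. By Rademacher's theorem it has a derivative $H(z)$ almost everywhere, and $\|H(z)\|\le4$. If $x$ is the answer for $Q$, the optimality conditions show that $x=x(z)$ for $z=-Ex$, so that
\begin{equation}\label{e:z}
 E\xi(z)=-z.
\end{equation}
Conversely, \eqref{e:z} implies that the response for $Q$ is $(x(z),Q_0x(z)-z)$. Thus $z$ and the response determine each other, and \eqref{e:z} describes the new fibers.

Partition the relevant values of $z$ according to the first index $l$ with $\xi_l(z)\ne0$. On one part, let $E_1$ be $E$ with row and column $l$ deleted, and let $u\in\R^m$ be row $l$. For fixed $E_1$ and $z$, equation \eqref{e:z} is a triangular linear system in $u$ with determinant $\xi_l(z)^m$. It defines a locally Lipschitz map $z\mapsto u$. This map is injective on the set where $Q_0+E\in\Acal$, because $E$ determines $z$ there. Differentiating \eqref{e:z} gives $(dE)\,\xi=-(I+EH)\,dz$. The area formula \cite{EG} and Fubini's theorem now give
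\[
 dE=|\xi_l(z)|^{-m}\det\big(I+EH(z)\big)\,dE_1\,dz .
\]
For fixed $z$, the block $E_1$ is an affine coordinate system on the new fiber. We absorb the factors that depend only on $z$ into $\pi$. The remaining factor is $\det(I+EH)$, which is positive because $\|EH\|\le1/2$. Its logarithm has differential $\operatorname{tr}\big((I+EH)^{-1}(dE)H\big)$, of absolute value at most $8n\|dE\|$.
\end{proof}

\subsection{Inserting a Coordinate without Changing the Answers}
Run the algorithm on a stage-$j$ point, and define
\[
 s_t=\min\{\|A_j(Q)^\top x\|:x\in X_t,\ \|x\|=1\},\qquad\nu_t=\dist(\bar x,X_t),
\]
with $s_t=+\infty$ if $X_t=\{0\}$. Both quantities are nonincreasing in $t$. For a number $\beta\in[1,2]$ to be fixed below, call the time $t$ \emph{safe} if
\begin{equation}\label{e:safe}
 s_t\ge\beta\eta\qquad\text{and}\qquad\nu_t\ge\beta\rho\sigma^j.
\end{equation}
Time $0$ is safe, since $\nu_0\ge\theta_1\ge\sigma$. Let $\tau\le T$ be the last safe time. The first condition in \eqref{e:safe} lets us cancel a perturbation within $X_\tau$ by changing $\theta$. The second lets us cancel the remainder by changing the unseen part of $Q$.

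Let $j<n$, let $\alpha$ be a label with an unused index, and let $h\in[\sigma^{j+1},2\sigma^{j+1}]$. Write $P$ for the orthogonal projection onto $X_\tau^\perp$. Let $u\in\R^j$ be the vector of least norm for which
\[
 g:=A_j(Q)u+a_\alpha(Q)\in X_\tau^\perp.
\]
It exists because $s_\tau\ge\eta$, and $\|u\|\le2/\eta$. Since $Q$ is symmetric, $u$ depends only on the labels and the first $\tau$ responses. Form $d$ and $d^-$ from the coefficient vector $(u,1)$ as $\bar x$ and $\bar z$ are formed from $\theta$. Then
\begin{equation}\label{e:g}
 g=Qd-d^-,\qquad\|d\|\le3/\eta,\qquad\|g\|\le5/\eta.
\end{equation}
Put $y=P\bar x$ and $y'=y+hPd$. By \eqref{e:safe} and \eqref{e:g}, $\|y'\|\ge\rho\sigma^j/2$. The \emph{insertion} of $(\alpha,h)$ produces the point with
\begin{equation}\label{e:insert}
 \alpha_{j+1}=\alpha,\qquad\theta'=(\theta+hu,\ h),\qquad Q'=Q+\Delta,\qquad c'=c,
\end{equation}
where $\Delta$ is Powell's symmetric secant update \cite{Po},
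\[
 \Delta=-h\left(\frac{gy'^\top+y'g^\top}{\|y'\|^2}-\frac{\ip{g}{y'}}{\|y'\|^4}\,y'y'^\top\right)\in\Sym(X_\tau^\perp).
\]
It satisfies
\begin{equation}\label{e:Delta}
 \Delta y'=-hg,\qquad\|\Delta\|_F\le\frac{2h\|g\|}{\|y'\|}\le\frac{10h}{\eta\|y'\|}\le\frac{40\sigma}{\eta\rho}\le\varepsilon_1.
\end{equation}
In particular $Q'\in\Qcal$. Primes will denote quantities computed at the new point. Thus $\bar x'=\bar x+hd$ and $\bar z'=\bar z+hd^-$.

\begin{lemma}\label{l:insert}
The insertion has the following properties.
\begin{itemize}
\item[(i)] $A_{j+1}(Q')\theta'=A_j(Q)\theta$, and the first $\tau$ responses are unchanged.
\item[(ii)] For $t\le\tau+1$, the orthogonal projections onto $X_t$ and $X'_t$ differ in norm by at most $8\|\Delta\|$. These spaces have orthonormal bases $U$ and $U'$ with
\[
 \|A(Q')^\top U'-A(Q)^\top U\|\le13\varepsilon_1\qquad\text{for }A=A_j\text{ and }A=A_{j+1}.
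\]
\item[(iii)] $|\nu'_t-\nu_t|\le83h/\eta$ for $t\le\tau+1$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\Delta\bar x'=\Delta y'=-hg$, so $Q'\bar x'-\bar z'=Q\bar x-\bar z+hg-hg$. The input $c$ is unchanged and $\Delta$ vanishes on $X_\tau$. Induction with Lemma~\ref{l:answer}(i) therefore completes (i).

For $t\le\tau$, or if $\tau=T$, the spaces $X_t$ and $X_t'$ coincide. Otherwise $t=\tau+1\le T$, and this query is the same at both points. Let $x$ and $x'$ be the two answers, and put $\xi=Px$ and $\xi'=Px'$. Since $\Delta x=\Delta\xi$, Lemma~\ref{l:answer}(i) gives $\|\xi'-\xi\|\le4\|\Delta\|\|\xi\|$. Either both vectors vanish, or their normalizations differ by at most $8\|\Delta\|$. Appending these normalizations to a basis of $X_\tau$ proves (ii), because $1+\frac32\cdot8=13$. Finally,
\[
 |\nu_t'-\nu_t|\le h\|d\|+8\|\Delta\|\|y'\|\le83h/\eta
\]
by \eqref{e:g} and \eqref{e:Delta}.
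\end{proof}

\subsection{Preservation of the Distribution}
Let $\Bcal_j$ be the set of stage-$j$ points for which at least one of the following holds:
\begin{itemize}
\item[(a)] an entry of $Q-I$ is within $\varepsilon_1$ of $\pm1/M$;
\item[(b)] some $\theta_l$ is within $M^{-4}\sigma^l$ of an endpoint of its interval;
\item[(c)] $Q$ is not spread;
\item[(d)] for some $t\le T$, one of $s_t/\eta$ and $\nu_t/(\rho\sigma^j)$ is within $M^{-4}$ of $\beta$.
\end{itemize}
Each of (a), (b) and (c) has $\mu_j$-probability at most $M^{-3}$. The quantities $s_t$ and $\nu_t$ do not depend on $\beta$. So the probabilities of (d), summed over $j$ and averaged over $\beta\in[1,2]$, total at most $4n^2M^{-4}\le M^{-2}$. We may therefore fix $\beta$ so that
\begin{equation}\label{e:bad}
 \sum_{j=1}^{n-1}\mu_j(\Bcal_j)\le2M^{-2}.
\end{equation}

The \emph{adversary} draws a point from $\mu_1$ and performs steps $j=1,\dots,n-1$. In step $j$ it \emph{aborts} if the current point lies in $\Bcal_j$. Otherwise it draws a uniform label $\alpha$ with an unused index and a uniform $h\in[\sigma^{j+1},2\sigma^{j+1}]$, and inserts them.

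\begin{proposition}[The adversary samples $\mu_n$]\label{p:dom}
The adversary aborts with probability at most $3M^{-2}$. For every measurable function $G\ge0$ of a stage-$n$ point,
\begin{equation}\label{e:dom}
 \int G\,d\mu_n\ \ge\ (1-M^{-2})\,\E\big[G(\text{final point})\,;\ \text{no abort}\big].
\end{equation}
\end{proposition}
\begin{proof}
Fix the labels $\alpha_1,\dots,\alpha_j,\alpha$ and the number $h$. Under $\mu_j$, given its labels, the triple $(Q,\theta,c)$ is uniform on a set $\Omega$. Under $\mu_{j+1}$, given its labels and $\theta_{j+1}=h$, the triple $(Q,(\theta_1,\dots,\theta_j),c)$ is uniform on a set $\Omega'$ of the same volume. Regard the insertion as a map $\Phi$ on $\Omega\setminus\Bcal_j$.

\emph{The map $\Phi$ takes values in $\Omega'$.} Entries of $Q$ change by at most $\varepsilon_1$, and $\theta_l$ changes by at most $4\sigma^{j+1}/\eta\le M^{-4}\sigma^l$. Since (a) and (b) fail, all of them stay in their intervals. The vector $c-A_j(Q)\theta$ is preserved by Lemma~\ref{l:insert}(i).

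\emph{The map $\Phi$ is injective.} At an image point, apply the test \eqref{e:safe} with the stage-$j$ thresholds, using $A_j(Q')$, $X'_t$ and $\bar x'$. For $t\le\tau+1$, Lemma~\ref{l:insert} shows that the two tested quantities have changed by at most
\[
 13\varepsilon_1<M^{-4}\eta\qquad\text{and}\qquad83h/\eta<M^{-4}\rho\sigma^j.
\]
Since (d) fails, the test has the same outcome as before for these $t$. By monotonicity in $t$, the image determines $\tau$. It then determines the first $\tau$ responses, and hence $u$, $\theta$, $d$ and $y'$.

With these fixed, $Q\mapsto Q+\Delta$ is an affine map on the affine hull of the fiber, because $g=Qd-d^-$. In the Frobenius norm, its linear part differs from the identity by an operator of norm at most $2h\|d\|/\|y'\|\le\varepsilon_1$. It is thus invertible, and $Q$ is determined as well.

\emph{The map $\Phi$ almost preserves volume.} Fix $c$, restrict to the points with a given value of $\tau$, and apply Lemma~\ref{l:fiber} with $t=\tau$. The map preserves the transcript $\omega$. For fixed $\omega$ it translates $\theta$. For fixed $\omega$ and $\theta$ it acts on $Q$ with determinant at least $(1-\varepsilon_1)^{n^2}$, and it changes $\log J_\omega$ by at most $8n^2\varepsilon_1$. Integrating, and using injectivity to sum over $\tau$, we obtain
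\[
 \vol\Phi(\Gamma)\ge(1+M^{-3})^{-1}\vol\Gamma\qquad\text{for all measurable }\Gamma\subseteq\Omega\setminus\Bcal_j.
\]

By induction, the law of the adversary's stage-$j$ point, restricted to runs that have not aborted, is at most $(1+M^{-3})^{j-1}\mu_j$. Together with \eqref{e:bad} this bounds the probability of an abort. The case $j=n$ gives \eqref{e:dom}.
\end{proof}

\subsection{Progress of the Adversary}
Suppose that $\tau<T$. The next answer may bring the span very close to $\bar x$, as a Newton step with a correct guess does. We show that for many unused indices it cannot remain that close under both insertions $(i,+)$ and $(i,-)$. The reason is that the solution of a symmetric linear system responds symmetrically to perturbations. The two one-sided responses of $\bar x$ at a zero coordinate violate this symmetry.

\begin{lemma}\label{l:track}
Fix a stage-$j$ point with $j<n$ and $\tau<T$, and fix $h$. Call a label $\alpha$ \emph{tracked} if inserting $(\alpha,h)$ gives $\nu'_{\tau+1}<2\rho\sigma^{j+1}$. Then at most $k+2$ unused indices have both of their labels tracked.
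\end{lemma}
\begin{proof}
Suppose that there are $m\ge k+3$ such indices, and let $\alpha$ range over their $2m$ labels. A subscript $\alpha$ marks the objects of the corresponding insertion. Query $\tau+1$, with data $(S,B,v,L,\psi)$, is the same for $Q$ and for every $Q+\Delta_\alpha$. Let $x$ and $x_\alpha$ be the answers.

Let $\xi=Px$, let $\Pi$ be the orthogonal projection onto $X_{\tau+1}^\perp$, and put $y_0=\Pi y$. By Lemma~\ref{l:insert}(iii),
\[
 \|y_0\|=\nu_{\tau+1}\le84h/\eta<\|y\|.
\]
Hence $\xi\ne0$, and $y=\chi\xi+y_0$ for a scalar $\chi$. Define
\[
 w_\alpha=\frac{\chi}{h}(x_\alpha-x)\in S,\qquad\tilde g_\alpha=-\frac{\chi}{h}\Delta_\alpha x_\alpha.
\]
Subtracting the two conditions given by Lemma~\ref{l:answer}(ii) shows that
\begin{equation}\label{e:lin}
 (Q+B)w_\alpha-\tilde g_\alpha\ \perp\ S\cap\ker L.
\end{equation}

We next compare $(w_\alpha,\tilde g_\alpha)$ with $(d_\alpha,g_\alpha)$. From $\chi\xi=y'_\alpha-hPd_\alpha-y_0$ and \eqref{e:Delta} we get $\|\Delta_\alpha\chi\xi\|\le6h/\eta$. Lemma~\ref{l:answer}(i) then gives $\|w_\alpha\|\le24/\eta\le M^8$. Consequently the vector
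\begin{equation}\label{e:res}
 y'_\alpha-\chi Px_\alpha=y_0+hP(d_\alpha-w_\alpha)
\end{equation}
has norm at most $111h/\eta\le M^8h$. Applying $\Delta_\alpha/h$ to it yields
\begin{equation}\label{e:gg}
 \|\tilde g_\alpha-g_\alpha\|\le M^{-25}.
\end{equation}
The projection of \eqref{e:res} onto the orthogonal complement of the new space $X'_{\tau+1}$ has norm $\nu'_{\tau+1}<2\rho h$. By Lemma~\ref{l:insert}(ii), replacing that projection by $\Pi$ costs at most $8\varepsilon_1M^8h$. Therefore
\begin{equation}\label{e:dw}
 \|y_0/h+\Pi(d_\alpha-w_\alpha)\|\le3\rho.
\end{equation}

For $p\in\R^{2m}$ write $w_p=\sum_\alpha p_\alpha w_\alpha$, and define $g_p$, $\tilde g_p$, $d_p$ and $d^-_p$ in the same way. The subspace
\[
 V=\Big\{p\in\R^{2m}:\ Lw_p=0,\quad\ip{g_p}{\xi}=0,\quad\textstyle\sum_\alpha p_\alpha=0\Big\}
\]
has codimension at most $k+2<m$. Consider the orthogonal map $p\mapsto q$ given by $q_{(i,+)}=-p_{(i,-)}$ and $q_{(i,-)}=p_{(i,+)}$. By a dimension count, there is a unit vector $p\in V$ whose image $q$ also lies in $V$.

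Both $w_p$ and $w_q$ belong to $S\cap\ker L$. So \eqref{e:lin} gives
\begin{equation}\label{e:sym}
 \ip{\tilde g_p}{w_q}=\ip{(Q+B)w_p}{w_q}=\ip{\tilde g_q}{w_p}.
\end{equation}
We also have $g_p=\Pi g_p$, and the term $y_0/h$ cancels when \eqref{e:dw} is combined with the coefficients $q_\alpha$. Since $\|p\|_1,\|q\|_1\le\sqrt{2n}$, it follows from \eqref{e:g}, \eqref{e:gg} and \eqref{e:dw} that
\[
 |\ip{g_p}{d_q}-\ip{\tilde g_p}{w_q}|\le\|g_p\|\|\Pi(d_q-w_q)\|+\|g_p-\tilde g_p\|\|w_q\|\le30nM^{-2}+2nM^{-17}<\tfrac12.
\]
The same estimate holds with $p$ and $q$ exchanged. With \eqref{e:sym}, this gives $|\ip{g_p}{d_q}-\ip{g_q}{d_p}|<1$.

On the other hand, $g_p=Qd_p-d_p^-$ and $Q$ is symmetric. Among the used indices, $d_p$ and $d_q$ are supported on those with label $+$, while $d_p^-$ and $d_q^-$ are supported on those with label $-$. Only the $m$ new indices contribute to their inner products, and so
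\[
 \ip{g_p}{d_q}-\ip{g_q}{d_p}=\ip{d_q^-}{d_p}-\ip{d_p^-}{d_q}=\sum_i\big(q_{(i,-)}p_{(i,+)}-p_{(i,-)}q_{(i,+)}\big)=1.
\]
This is a contradiction.
\end{proof}

Let $\tau_j$ be the last safe time of the adversary's stage-$j$ point. Let $K$ be the first $j<n$ at which $\tau_j=T$ or the adversary aborts, and put $K=n$ if there is no such $j$.

\begin{proposition}[All calls become safe quickly]\label{p:progress}
As long as the adversary has not aborted, $\tau_j$ is nondecreasing. For every integer $N$ with $144T/\vartheta\le N\le\vartheta n/12$,
\begin{equation}\label{e:tail}
 \Pr(K>N)\le\exp(-\vartheta N/96).
\end{equation}
\end{proposition}
\begin{proof}
Consider step $j$ and write $\tau=\tau_j$. Since $Q'=Q$ on $X_\tau$, appending a column cannot decrease $s_\tau$. Also $\nu'_\tau\ge\beta\rho\sigma^j-83h/\eta\ge\beta\rho\sigma^{j+1}$. Hence $\tau_{j+1}\ge\tau_j$.

We use one potential for each condition in \eqref{e:safe}. With $U$ an orthonormal basis of $X_{\tau+1}$, set
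\[
 D_j=\log\det\big(I+\eta^{-2}U^\top A_j(Q)A_j(Q)^\top U\big),\qquad
 Z_j=\begin{cases}\tau+1,&\nu_{\tau+1}\ge2\rho\sigma^j,\\ \tau,&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{l:insert}(iii), $\nu_{\tau+1}\ge2\rho\sigma^j$ implies $\nu'_{\tau+1}\ge2\rho\sigma^{j+1}$. Thus $Z_j$ is nondecreasing.

We have $0\le D_j\le15T\log M$. Enlarging the subspace cannot decrease this log-determinant, because a Schur complement of a matrix $\succeq I$ is again $\succeq I$. The function $s\mapsto\log(1+s^2/\eta^2)$ is $1/\eta$-Lipschitz. So, by Lemma~\ref{l:insert}(ii), passing from $(Q,U)$ to $(Q',U')$ changes the log-determinant by at most $13n\varepsilon_1/\eta\le M^{-25}$. The matrix determinant lemma and the Cauchy--Schwarz inequality now give, for every unit vector $x\in X_{\tau+1}$,
\begin{equation}\label{e:D}
 D_{j+1}\ge D_j-M^{-25}+\log\left(1+\frac{\ip{a_\alpha(Q)}{x}^2}{\eta^2+\|A_j(Q)^\top x\|^2}\right).
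\end{equation}
In every case $D_{j+1}\ge D_j-M^{-25}$.

Now let $j<K$ and $j\le\vartheta n/12$, and condition on the history before step $j$. Time $\tau+1$ is not safe, and there are two cases.
\begin{itemize}
\item[(i)] Suppose that $\nu_{\tau+1}<2\rho\sigma^j$, so that $Z_j=\tau<T$. By Lemma~\ref{l:track}, the new label is untracked with probability at least $(n-j-k-2)/(2n)\ge\vartheta/12$. In that event $Z_{j+1}\ge Z_j+1$.
\item[(ii)] Otherwise $s_{\tau+1}<2\eta$. Choose a unit vector $x\in X_{\tau+1}$ with $\|A_j(Q)^\top x\|\le2\eta$. Since $Q$ is spread, at least $n/3-2j\ge n/6$ labels with an unused index satisfy $|\ip{a_\alpha(Q)}{x}|\ge\delta$. One of them is drawn with probability at least $1/12$. In that event the last term of \eqref{e:D} is at least $\log(M^4/5)\ge3\log M$.
\end{itemize}
Call the event described in the applicable case a \emph{gain}. The bounds on the potentials allow at most $T$ gains of the first kind and at most $5T$ of the second. If $K>N$, then $N$ consecutive steps, each a gain with conditional probability at least $\vartheta/12$, have produced at most $6T$ gains. The probability of this is at most that of a binomial variable with mean $\vartheta N/12\ge12T$ not exceeding half its mean. Chernoff's bound gives \eqref{e:tail}.
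\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:planted}, the instances drawn from $\mu_n$ are strictly complementary. By \eqref{e:dom}, it suffices to analyze the adversary's final point. Put $N_0=\lfloor\vartheta n/12\rfloor$, and note that $144T/\vartheta\le N_0$.

Let $\hat\Ical_K$ be the set output on the stage-$K$ point. Let $W$ count the labels $\alpha_j$ with $j>K$ whose sign disagrees with membership of their index in $\hat\Ical_K$. For this definition, labels continue to be drawn after an abort. Given the history through stage $K$, the variable $W$ is binomial with parameters $n-K$ and $1/2$.

If there is no abort and $K<n$, then $\tau_j=T$ for all $j\ge K$. By Lemma~\ref{l:insert}(i), the later insertions preserve the input and the whole transcript, and hence the output. If $K=n$, then $W=0$. So on every run without an abort, Lemma~\ref{l:planted} shows that the final point satisfies
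\[
 |\hat\Ical\,\triangle\,\Ical(x^*)|\ge W.
\]

(i) If $K\le N_0$, then $n-K\ge11n/12$, and Hoeffding's inequality bounds the conditional probability of $W<n/3$ by $e^{-n/32}$. By Propositions~\ref{p:dom} and~\ref{p:progress}, the event in (i) has $\mu_n$-probability at least
\[
 (1-M^{-2})\big(1-3M^{-2}-e^{-\vartheta N_0/96}-e^{-n/32}\big).
\]
This is at least $1-1/n$ for $n\ge n_0(\vartheta)$.

(ii) Summing \eqref{e:tail} gives
\[
 \E K\le\Big\lceil\frac{144T}{\vartheta}\Big\rceil+\sum_{N\ge0}e^{-\vartheta N/96}+ne^{-\vartheta N_0/96}=O\Big(\frac{T+1}{\vartheta}\Big).
\]
By \eqref{e:dom}, the expected number of misclassified coordinates is at least
\[
 (1-M^{-2})\Big(\frac{n-\E K}{2}-3nM^{-2}\Big)\ge\frac n2-O\Big(\frac{T+1}{\vartheta}\Big).
\]

(iii) Append one call with $S=\spn\{\hat x\}$, $v=\hat x$, $B=0$ and $\psi=0$. Then $\hat x$ lies in the span $X$ of the $T+1$ answers. Run the adversary against this longer algorithm, and take $N=\lceil200(T+1)/\vartheta\rceil$, which is at most $N_0$ for large $n$. With probability at least $7/8-3M^{-2}$, there is no abort and $K\le N$.

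On that event, $\dist(\bar x,X)\ge\rho\sigma^K$ at stage $K$. The later insertions preserve $X$, and they move $\bar x$ by at most $\sum_{j\ge K}6\sigma^{j+1}/\eta\le\rho\sigma^K/4$ in total. By Lemma~\ref{l:planted}, the final point therefore satisfies
\[
 \frac{\|\hat x-x^*\|}{\|x^*\|}\ge\dist(\tilde x,X)\ge\tfrac34\rho\sigma^K-4\sigma^{n+1}\ge\sigma^{N+1}=(\gamma/n)^{50(N+1)}.
\]
Here $x^*\ne0$, because $\alpha_1=(1,+)$. Applying \eqref{e:dom} completes the proof.
\end{proof}

\section{Conclusion}
We have shown that exact support identification for \eqref{p} has randomized complexity $\Theta(n)$ with a subspace Newton oracle. The order stays the same when the oracle also solves nonsmooth subproblems on a fixed fraction, less than one, of the variables. In this model, no rule for choosing working sets, weights or regularization gives a hybrid method an identification time of $o(n)$ calls independently of the margin, even for a Hessian close to the identity.

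The result counts oracle calls. It does not bound the running time of an algorithm that inspects the entries of $Q$. It also leaves two questions open: the randomized complexity of ill-conditioned instances with inverse polynomial margin, and the case of penalties with infinite slope at zero.

\section*{Appendix}
The following is a standard net argument for compressible vectors; compare \cite{RV}.

\begin{proof}[Proof of Lemma~\ref{l:spread}]
Take a $\delta$-net of the unit ball in each coordinate subspace of dimension $\lfloor n/3\rfloor$. Their union $\mathcal N$ can be chosen with at most $2^n(3/\delta)^{n/3}$ points.

Suppose that $Q$ is not spread. Then there is a unit vector $x$ such that both $x$ and $Qx$ have fewer than $n/3$ entries of magnitude at least $\delta$. Some $y\in\mathcal N$ satisfies $\|x-y\|\le2\delta\sqrt n$. Thus $\|y\|\ge1/2$, and $|(Qy)_i|\le4\delta\sqrt n$ for all $i$ in a set $\Wcal$ of more than $2n/3$ indices.

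Fix such $y$ and $\Wcal$, and choose $l$ with $|y_l|\ge1/(2\sqrt n)$. Condition on the entries of $Q$ outside row and column $l$. For $i\ne l$, the inequality $|(Qy)_i|\le4\delta\sqrt n$ confines $Q_{il}$ to an interval of length at most $16\delta n$. These events are independent, and each has probability at most $8\delta nM\le M^{-3}$. A union bound over $y$ and $\Wcal$ shows that $Q$ fails to be spread with probability at most
\[
 4^n(3M^5)^{n/3}M^{-3(2n/3-1)}=M^3(192/M)^{n/3}.
\]
This is at most $M^{-3}$ for all sufficiently large $n$, since $M\ge20n$.
\end{proof}

\end{document}
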